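\documentclass[10pt,oneside]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Hi}{\mathcal H}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\RP}{\left[0,+\infty\right[}
\newcommand{\menge}[2]{\left\{{#1}~\middle|~{#2}\right\}}
\newcommand{\scal}[2]{\left\langle{#1}~\middle|~{#2}\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\bigp}[1]{\left(#1\right)}
\newcommand{\persp}[1]{\widetilde{#1}}
\newcommand{\cdom}{\overline{\mathrm{dom}}\,}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\rec}{rec}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
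\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\Large\textbf{A short proof of the formula for the proximity
operator\\ of perspective functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the formula of Brice\~no-Arias
and Vivar-Vargas for the proximity operator of the perspective of an
arbitrary proper lower semicontinuous convex function on a real Hilbert
space. The formula and its scalar equation are read off from a single
projection, by comparing it with two families of competitors. Both cases
of the formula come from the same computation. The only results taken
for granted are the projection theorem, the Fenchel--Moreau theorem, and
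the fact that proximity operators are well defined.
\end{abstract}

\section{Introduction}
\label{sec:1}
In this paper we simplify the derivation of the proximity operator of
the perspective $\persp f$ of a proper lower semicontinuous convex
function $f$ on a real Hilbert space $\Hi$. Perspectives go back to
\cite{Roc66}. Their role in optimal transport, statistics, and
information theory is surveyed in \cite{Com18}.

The operator is computed in \cite[Theorem~3.1]{CM18} when the conjugate
$f^*$ has open domain, and in \cite[Proposition~2.3]{CM20} when $f$ is
radial. Perspectives with nonlinear scaling are treated in
\cite[Theorem~4.3]{BCS}, under sign conditions on $f^*$. The formula for
arbitrary $f$ is due to Brice\~no-Arias and Vivar-Vargas
\cite[Theorem~3.1]{BV23}. They solve the Fenchel--Young identity for
$\persp f$ twice, according to whether the last coordinate of the
proximal point is zero or positive. The formula is used in
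\cite{Ban26,BV24} without a new proof, and we know of no other proof at
this level of generality.

Moreau's decomposition \cite{Mor65} offers a second route, already taken
in \cite{CM18}: up to a reflection, the problem is to project onto the
epigraph of $f^*$. Such projections are computed in
\cite[Section~29.5]{BC17} and \cite[Theorem~6.36]{Beck17} for
real-valued functions, and in \cite[Proposition~3.2]{CPPP} for functions
with open domain. Arbitrary domains are covered in finite dimension by
\cite[Corollary~14]{FGH23}, which rests on differentiating the Moreau
envelope with respect to its parameter and on a scalar dual problem.

Our goal is to show that the second route takes only a few lines, with
no restriction on $f$ or $\Hi$. Moving the projection vertically gives
the scalar equation. Moving it parallel to the graph gives the
variational inequality of a proximity operator of $f^*$ and, when the
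parameter vanishes, this same inequality describes the projection onto
the closure of $\dom f^*$. Thus no multiplier has to be constructed, no
continuity in the parameter is needed, and the two cases separate only
in the last lines of the proof. The tools are classical and the theorem
is that of \cite{BV23}; our contribution is the shorter argument.

Section~\ref{sec:2} fixes the notation and proves the standard facts
that we use. Section~\ref{sec:3} contains the theorem, its proof, and a
comparison with earlier arguments. Two illustrations follow in
Section~\ref{sec:4}.

\section{Notation and preliminaries}
\label{sec:2}
\subsection{Notation}
We write $\scal{\cdot}{\cdot}$ and $\norm{\cdot}$ for the inner product
and the norm of both $\Hi$ and the Hilbert direct sum $\Hi\oplus\R$. The
proper lower semicontinuous convex functions $\Hi\to\RX$ form the class
$\Gamma_0(\Hi)$. For $f\in\Gamma_0(\Hi)$, the set on which $f$ is finite
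is $\dom f$, its closure is $\cdom f$, and the conjugate of $f$ is
$f^*\colon u\mapsto\sup_{x\in\Hi}(\scal{x}{u}-f(x))$. The support
function of a set $C$ is
$\sigma_C\colon x\mapsto\sup_{u\in C}\scal{x}{u}$.

We use three results without proof. First, for $f\in\Gamma_0(\Hi)$ and
$z\in\Hi$, the function $f+\norm{\cdot-z}^2/2$ has a unique minimizer,
denoted by $\prox_f z$ \cite[Chapter~12]{BC17}. Second, the
Fenchel--Moreau theorem \cite[Corollary~13.38]{BC17} states that
\begin{equation}
\label{e:FM}
(\forall f\in\Gamma_0(\Hi))\quad
f^*\in\Gamma_0(\Hi)\quad\text{and}\quad f^{**}=f.
\end{equation}
Third, by the projection theorem \cite[Theorem~3.16]{BC17}, a nonempty
closed convex set $C$ contains a unique point $P_Cz$ nearest to $z$, and
\begin{equation}
\label{e:proj}
(\forall u\in C)\quad\scal{u-P_Cz}{z-P_Cz}\le0.
\end{equation}

\subsection{Perspective functions and properties}
\begin{definition}
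The \emph{perspective} of $f\in\Gamma_0(\Hi)$ is the function on
$\Hi\oplus\R$ given by
\begin{equation}
\persp f(x,\eta)=
\begin{cases}
\eta f(x/\eta),&\text{if }\eta>0;\\
(\rec f)(x),&\text{if }\eta=0;\\
+\infty,&\text{if }\eta<0,
\end{cases}
\end{equation}
where $(\rec f)(x)=\lim_{t\to+\infty}(f(x_0+tx)-f(x_0))/t$ for any
$x_0\in\dom f$.
\end{definition}

The next representation is due to Rockafellar
\cite[Corollary~13.5.1]{Roc70}; see \cite[Proposition~2.3]{Com18} for
Hilbert spaces. We prove it to keep the paper self-contained.

\begin{lemma}
\label{l:supp}
For $f\in\Gamma_0(\Hi)$, the set
\begin{equation}
\label{e:C}
C=\menge{(u,\xi)\in\Hi\times\R}{\xi+f^*(u)\le0}
\end{equation}
is nonempty, closed, and convex, and $\persp f=\sigma_C$. In particular,
$\persp f\in\Gamma_0(\Hi\oplus\R)$.
\end{lemma}
\begin{proof}
The properties of $C$ come from $f^*\in\Gamma_0(\Hi)$. If $\eta<0$,
letting $\xi\to-\infty$ gives $\sigma_C(x,\eta)=+\infty$. If $\eta\ge0$,
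then
\[
\sigma_C(x,\eta)=\sup_{u\in\dom f^*}\big(\scal{x}{u}-\eta f^*(u)\big),
\]
which equals $\eta f(x/\eta)$ for $\eta>0$ by \eqref{e:FM}. Finally, for
$x_0\in\dom f$ and $t>0$, \eqref{e:FM} gives
\[
\frac{f(x_0+tx)-f(x_0)}{t}=\sup_{u\in\dom f^*}
\bigp{\scal{x}{u}-\frac{f(x_0)+f^*(u)-\scal{x_0}{u}}{t}}.
\]
The last numerator is finite and nonnegative by the definition of $f^*$.
Hence the limit as $t\to+\infty$ is a supremum over $t>0$, and
exchanging the two suprema yields $(\rec f)(x)=\sigma_C(x,0)$.
\end{proof}

\subsection{Preliminaries on proximity operators}
For $g\in\Gamma_0(\Hi)$ and $t\in\RP$, we borrow from \cite{BCS} the
notation
\begin{equation}
\prox_{t\odot g}=
\begin{cases}
\prox_{tg},&\text{if }t>0;\\
P_{\cdom g},&\text{if }t=0.
\end{cases}
\end{equation}
Both parts of the next lemma are known; see
\cite[Proposition~12.26]{BC17} and \cite[Lemmas~3.1 and~3.3]{BCS}. They
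follow directly from the definitions.

\begin{lemma}
\label{l:prox}
Fix $g\in\Gamma_0(\Hi)$ and $z\in\Hi$, and write
$z_t=\prox_{t\odot g}z$ for $t\in\RP$.
\begin{enumerate}
\item
\label{l:proxi}
If $t\in\RP$ and $q\in\dom g$ satisfy
$\scal{u-q}{z-q}\le t\,(g(u)-g(q))$ for all $u\in\dom g$, then $q=z_t$.
\item
\label{l:proxii}
The function $\RP\to\RX\colon t\mapsto g(z_t)$ is nonincreasing.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $\Phi_t=tg+\norm{\cdot-z}^2/2$ on $\dom g$. A point of $\dom g$
minimizes $\Phi_t$ if and only if it equals $z_t$. For $t>0$ this is the
definition of $z_t$, and for $t=0$ it holds because $\dom g$ and its
closure are at the same distance from $z$.

\ref{l:proxi}: For every $u\in\dom g$,
\[
\Phi_t(u)-\Phi_t(q)
=t\,(g(u)-g(q))-\scal{u-q}{z-q}+\tfrac12\norm{u-q}^2\ge0.
\]

\ref{l:proxii}: Let $0\le s<t$. Then $z_t\in\dom g$, and we may assume
that $z_s\in\dom g$. Adding $\Phi_s(z_s)\le\Phi_s(z_t)$ and
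$\Phi_t(z_t)\le\Phi_t(z_s)$ gives $(t-s)g(z_t)\le(t-s)g(z_s)$.
\end{proof}

\section{Main results}
\label{sec:3}
We now prove \cite[Theorem~3.1]{BV23} in full, including the case in
which the threshold $\ell$ below is infinite.

\begin{theorem}
\label{t:main}
Fix $f\in\Gamma_0(\Hi)$, $\gamma\in\RPP$, and $(x,\eta)\in\Hi\times\R$,
and put $\ell=\eta+\gamma f^*\big(P_{\cdom f^*}(x/\gamma)\big)\in\RX$.
\begin{enumerate}
\item
\label{t:maini}
If $\ell\le0$, then
\begin{equation}
\label{e:case1}
\prox_{\gamma\persp f}(x,\eta)
=\bigp{x-\gamma P_{\cdom f^*}\bigp{\frac x\gamma},\,0}.
\end{equation}
\item
\label{t:mainii}
If $\ell>0$, then the equation
\begin{equation}
\label{e:mu}
\mu=\eta+\gamma f^*\bigp{\prox_{\frac\mu\gamma f^*}\bigp{\frac x\gamma}}
\end{equation}
has exactly one solution $\mu\in\RPP$. It satisfies $\mu\le\ell$ and
\begin{equation}
\label{e:case2}
\prox_{\gamma\persp f}(x,\eta)
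=\bigp{x-\gamma\prox_{\frac\mu\gamma f^*}\bigp{\frac x\gamma},\,\mu}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
With $C$ as in \eqref{e:C}, set
\begin{equation}
\label{e:def}
(q,\nu)=P_C(x/\gamma,\eta/\gamma)\quad\text{and}\quad
(p,\mu)=(x,\eta)-\gamma(q,\nu).
\end{equation}
Then $q\in\dom f^*$, and \eqref{e:proj} reads
\begin{equation}
\label{e:VI}
(\forall(u,\xi)\in C)\quad\scal{u-q}{p}+(\xi-\nu)\mu\le0.
\end{equation}
The linear form $\scal{\cdot}{(q,\nu)}$ minorizes $\sigma_C=\persp f$
and, by \eqref{e:VI}, agrees with it at $(p,\mu)$. Hence
$\scal{w-(p,\mu)}{\gamma(q,\nu)}\le\gamma(\persp f(w)-\persp f(p,\mu))$
for all $w\in\dom\persp f$, and Lemma~\ref{l:prox}\ref{l:proxi}, applied
in $\Hi\oplus\R$, gives
\begin{equation}
\label{e:moreau}
\prox_{\gamma\persp f}(x,\eta)=(p,\mu)=(x-\gamma q,\mu).
\end{equation}

We identify $\mu$ and $q$ by comparing $(q,\nu)$ with two families of
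points of $C$. First, $(q,\xi)\in C$ if and only if $\xi\le-f^*(q)$, so
$\nu$ is the point of this half-line nearest to $\eta/\gamma$. Thus
$\nu=\min\{\eta/\gamma,-f^*(q)\}$, that is,
\begin{equation}
\label{e:vertical}
\mu=\max\{0,\eta+\gamma f^*(q)\}.
\end{equation}
Second, for every $u\in\dom f^*$, the point $(u,\nu+f^*(q)-f^*(u))$ lies
in $C$ because $(q,\nu)$ does. Inserting it in \eqref{e:VI} gives
$\scal{u-q}{x-\gamma q}\le\mu\,(f^*(u)-f^*(q))$. Since $\mu\ge0$, we can
divide by $\gamma$ and apply Lemma~\ref{l:prox}\ref{l:proxi} to obtain
\begin{equation}
\label{e:parallel}
q=\prox_{\frac\mu\gamma\odot f^*}(x/\gamma).
\end{equation}
Together, \eqref{e:vertical} and \eqref{e:parallel} say that
\begin{equation}
\label{e:fix}
\mu=\max\{0,h(\mu)\},\quad\text{where}\quad
h(t)=\eta+\gamma f^*\big(\prox_{\frac t\gamma\odot f^*}(x/\gamma)\big).
\end{equation}
Here $h(0)=\ell$, and $h$ is nonincreasing on $\RP$ by
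Lemma~\ref{l:prox}\ref{l:proxii}.

\ref{t:maini}: We have $h(\mu)\le\ell\le0$, so $\mu=0$ by \eqref{e:fix}.
Then \eqref{e:moreau} and \eqref{e:parallel} give \eqref{e:case1}.

\ref{t:mainii}: Since $h(0)>0$, \eqref{e:fix} excludes $\mu=0$.
Therefore $0<\mu=h(\mu)\le\ell$, so $\mu$ solves \eqref{e:mu}. It is the
only solution, because a nonincreasing function has at most one fixed
point. Then \eqref{e:moreau} and \eqref{e:parallel} give
\eqref{e:case2}.
\end{proof}

\begin{remark}
The proof in \cite{BV23} works with the value $\persp f(p,\mu)$, which
has different expressions for $\mu=0$ and $\mu>0$. After a common
reduction, it therefore needs two chains of equivalences
\cite[(3.5) and (3.6)]{BV23}. They identify $p$ through the proximity
operators of $\rec f$ and of $f$, respectively, and each then passes to
$f^*$ by Moreau's decomposition. An estimate
\cite[Proposition~2.1]{BV23} and two arguments by contradiction match
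the chains with the sign of $\ell$.

Above, $\persp f$ disappears at \eqref{e:moreau}, before any case
distinction, and the two substitutions leading to \eqref{e:vertical} and
\eqref{e:parallel} replace both chains. The Fenchel--Young
characterization of proximal points, the general form of Moreau's
decomposition, and the proximity operators of $f$ and $\rec f$ are not
used. Lemmas~\ref{l:supp} and~\ref{l:prox} are not an added cost, since
\cite{BV23} also relies on counterparts of them, mostly quoted from
\cite{BC17,BCS,Com18}.
\end{remark}

\begin{remark}
Several steps have precedents. Identity \eqref{e:moreau} is Moreau's
decomposition for a support function, the starting point of
\cite[Theorem~3.1]{CM18}. The variational inequality \eqref{e:VI} for an
epigraph is exploited in \cite[Chapter~9]{BC17}, and the elimination of
the scalar variable in \eqref{e:vertical} occurs in
\cite[Proposition~3.2]{CPPP}. The use of one scalar equation on $\RP$,
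with uniqueness obtained from monotonicity, follows
\cite[Theorem~4.3]{BCS}. The observation that shortens the proof is that
\eqref{e:VI} yields \eqref{e:parallel} directly, whatever $\dom f^*$ is
and whether or not $\mu$ vanishes. It removes the need for an open
domain in \cite{CM18} and for the parametric analysis of \cite{FGH23}.
\end{remark}

\section{Examples}
\label{sec:4}
The first example shows the two boundary effects that the proof handles
without separate treatment.

\begin{example}
As in \cite[Example~4.2]{BV23}, let $f\in\Gamma_0(\R)$ be the function
whose conjugate is $-\ln$ on $\left]0,1\right]$ and $+\infty$ elsewhere,
and take $\gamma=1$. Then
$C=\menge{(u,\xi)}{0<u\le1,\ \xi\le\ln u}$.
\begin{enumerate}
\item
For $(x,\eta)=(2,-1)$, the projection $(q,\nu)=(1,-1)$ lies on the
vertical side of $C$, strictly below the graph of $-f^*$. Here $\ell=-1$
and $\prox_{\persp f}(2,-1)=(1,0)$.
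\item
For $(x,\eta)=(0,0)$, the point $P_{\cdom f^*}x=0$ is outside
$\dom f^*$, so $\ell=+\infty$. Since
$\prox_{tf^*}0=\min\{1,\sqrt t\}$ for $t>0$, we get
$\prox_{\persp f}(0,0)=(-\sqrt\mu,\mu)$, where $\mu\in\left]0,1\right[$
solves $2\mu+\ln\mu=0$.
\end{enumerate}
\end{example}

The second example records the epigraphical projection that was computed
along the way.

\begin{example}
Let $g\in\Gamma_0(\Hi)$ and $(z,\zeta)\in\Hi\times\R$. Take $f=g^*$,
$\gamma=1$, and $(x,\eta)=(z,-\zeta)$. The isometry
$(u,\xi)\mapsto(u,-\xi)$ maps $C$ onto
$\epi g=\menge{(u,\xi)}{g(u)\le\xi}$. Hence \eqref{e:def},
\eqref{e:parallel}, and \eqref{e:fix} give
\begin{equation}
P_{\epi g}(z,\zeta)=\big(\prox_{\mu\odot g}z,\,\zeta+\mu\big),
\quad\text{where}\quad
\mu=\max\big\{0,\,g(\prox_{\mu\odot g}z)-\zeta\big\}.
\end{equation}
By Lemma~\ref{l:prox}\ref{l:proxii}, the last equation has only one
solution in $\RP$. This is a Hilbert space form of the projection
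formula in \cite[Corollary~14]{FGH23}. When $g$ is itself a perspective,
it is the formula of \cite[Theorem~3.1]{BV24}, which is deduced there
from \cite[Theorem~3.1]{BV23}.
\end{example}

\section{Conclusions}
The proximity operator of a perspective is determined by one projection
onto the reflected epigraph of the conjugate. Two elementary comparisons
turn this projection into the fixed point equation \eqref{e:fix}, whose
right-hand side is nonincreasing. Both cases of the theorem of
Brice\~no-Arias and Vivar-Vargas follow, together with the existence and
uniqueness of the scalar parameter and its upper bound.

\end{document}
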